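\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{\large A Tight-Set Approach to the Convex Hull of a Bisubmodular Epigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the convex hull of the epigraph of a bisubmodular function. Yu and K\"u\c{c}\"ukyavuz showed that it is described by the extremal poly-bimatroid inequalities and the variable bounds. We give a short proof from the definition of bisubmodularity: the ternary vectors that are tight for a non-trivial facet are closed under meets and share no coordinate value, so the zero vector is one of them. The proof uses no greedy algorithm, Lov\'asz extension, chain decomposition or potential function. We also recover the greedy separation rule as a consequence.
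\end{abstract}

\section{Introduction}
\label{sect:intro}

Bisubmodularity, studied by Chandrasekaran and Kabadi \cite{CK} and by Qi \cite{Qi}, is the analogue of submodularity for pairs of disjoint sets. We state its definition in vector form.

Let $N=\{1,\dots,n\}$ with $n\geq 1$. We identify a pair $(S_1,S_2)$ of disjoint subsets of $N$ with the vector in $\{\pm1,0\}^n$ that equals $1$ on $S_1$, $-1$ on $S_2$, and $0$ elsewhere. The \textit{meet} and the \textit{join} of two such vectors are given by
\[
(x\sqcap y)_i=\begin{cases}x_i & \text{if } x_i=y_i,\\ 0 & \text{otherwise,}\end{cases}
\qquad\qquad
(x\sqcup y)_i=\sign(x_i+y_i),
\]
where $\sign(0)=0$. For pairs $(X_1,X_2)$ and $(Y_1,Y_2)$, these operations return $(X_1\cap Y_1,X_2\cap Y_2)$ and $((X_1\cup Y_1)\setminus(X_2\cup Y_2),(X_2\cup Y_2)\setminus(X_1\cup Y_1))$. A function $f:\{\pm1,0\}^n\to\mathbb{R}$ is \textit{bisubmodular} if
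\begin{equation}
\label{eq:bisub}
f(x)+f(y)\geq f(x\sqcap y)+f(x\sqcup y)\qquad\text{for all } x,y\in\{\pm1,0\}^n.
\end{equation}
Throughout, $f$ is bisubmodular and $f(\mathbf{0})=0$. The convex hull of its epigraph and its \textit{bisubmodular polyhedron} are
\begin{align*}
\mathcal{Q}_f&=\conv\{(x,z)\in\{\pm1,0\}^n\times\mathbb{R}\mid f(x)\leq z\},\\
\mathcal{P}_f&=\{\pi\in\mathbb{R}^n\mid \pi^\top x\leq f(x)\text{ for all } x\in\{\pm1,0\}^n\}.
\end{align*}

Yu and K\"u\c{c}\"ukyavuz \cite{YK} prove that $\mathcal{Q}_f$ is described by $-\mathbf{1}\leq x\leq\mathbf{1}$ and the inequalities $\pi^\top x\leq z$, where $\pi$ ranges over the extreme points of $\mathcal{P}_f$. They base a cutting plane method for constrained bisubmodular minimization on these inequalities. Their proof extends that of Atamt\"urk and Narayanan \cite{AN} for submodular functions. To exclude a facet $\pi^\top x\leq z+\pi_0$ with $\pi_0>0$, they construct a second bisubmodular function, transfer the facet to its epigraph, and apply the signed greedy characterization of extreme points \cite{AF} to both functions.

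The theorem can also be reached through Qi's version \cite{Qi} of the Lov\'asz extension \cite{Lov}. There one writes a point of the cube as a convex combination of a chain of ternary vectors, and shows that no other combination has a smaller average value of $f$. This step is quick once the greedy vector is known to lie in $\mathcal{P}_f$ \cite{Bou,BC,CK}, but the work then lies in proving that fact. Huber and Krokhin \cite{HK} instead uncross an optimal combination with the help of a quadratic potential and show that the resulting chain is unique. Zhang \cite{Zha} also uses uncrossing, in a recent treatment of infinite ground sets. For an account in terms of normal fans, see Ardila et al.\ \cite{ACEP}.

In our approach, we take the meet of all the ternary vectors that are tight for a facet $\pi^\top x\leq z+\pi_0$. Bisubmodularity makes this meet tight, and the dimension of the facet makes it zero. Hence $\pi_0=0$. This one observation replaces the greedy theorem and the uncrossing procedure, and no earlier result on submodular or bisubmodular functions is assumed.

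Section \ref{sect:prelim} lists the elementary facts that we need. Section \ref{sect:hull} proves the description of $\mathcal{Q}_f$. Section \ref{sect:greedy}, which is not needed for that proof, deduces the greedy separation rule from it. We close with some remarks in Section \ref{sect:conclusion}.

\section{Preliminaries}
\label{sect:prelim}

We use the following textbook facts about general polyhedra \cite[Chapters 7 and 8]{Sch}.
\begin{enumerate}
\item[(P1)] The sum of a polytope and a ray is a polyhedron. A full-dimensional polyhedron is the solution set of its facet-defining inequalities.
\item[(P2)] A point of $\{\pi\in\mathbb{R}^n\mid A\pi\leq b\}$ is extreme if and only if the rows of $A$ whose constraints it satisfies with equality span $\mathbb{R}^n$.
\end{enumerate}
The set $\mathcal{Q}_f$ is the sum of the polytope $\conv\{(x,f(x))\mid x\in\{\pm1,0\}^n\}$ and the ray generated by $(\mathbf{0},1)$, and its projection onto $x$ is $[-1,1]^n$. It is therefore a full-dimensional polyhedron in $\mathbb{R}^{n+1}$, whose facets have dimension $n$.

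We also use the identity
\begin{equation}
\label{eq:sum}
(x\sqcap y)+(x\sqcup y)=x+y\qquad\text{for all } x,y\in\{\pm1,0\}^n.
\end{equation}
Indeed, if $x_i=y_i$, then both terms on the left have $i$th entry $x_i$. Otherwise $x_i+y_i\in\{\pm1,0\}$, and their $i$th entries are $0$ and $x_i+y_i$.

\section{Tight Sets and the Full Description of $\mathcal{Q}_f$}
\label{sect:hull}

In this section, we prove the main theorem. We keep the terminology of \cite{YK}, in which the bounds $-\mathbf{1}\leq x\leq\mathbf{1}$ are the \textit{trivial inequalities}, and $\pi^\top x\leq z$ is an \textit{extremal poly-bimatroid inequality} when $\pi$ is an extreme point of $\mathcal{P}_f$.

\begin{definition}
The tight set of a valid inequality $\pi^\top x\leq z+\pi_0$ for $\mathcal{Q}_f$ is
\[
T=\{x\in\{\pm1,0\}^n\mid \pi^\top x=f(x)+\pi_0\}.
\]
\end{definition}

A point $(x,z)$ of the epigraph satisfies this inequality with equality exactly when $x\in T$ and $z=f(x)$. A convex combination of epigraph points does so exactly when every point of positive weight does. Thus the face of $\mathcal{Q}_f$ defined by the inequality is
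\begin{equation}
\label{eq:face}
\{(x,\pi^\top x-\pi_0)\mid x\in\conv T\}.
\end{equation}
Bisubmodularity enters only through the following standard lemma.

\begin{lemma}
\label{lem:closed}
If $x$ and $y$ belong to a tight set $T$, then so do $x\sqcap y$ and $x\sqcup y$.
\end{lemma}

\begin{proof}
The slack $g(u)=f(u)+\pi_0-\pi^\top u$ is non-negative on $\{\pm1,0\}^n$ and vanishes exactly on $T$. By \eqref{eq:bisub} and \eqref{eq:sum}, $g(x\sqcap y)+g(x\sqcup y)\leq g(x)+g(y)=0$, so both terms on the left vanish.
\end{proof}

\begin{theorem}[Yu and K\"u\c{c}\"ukyavuz \cite{YK}]
\label{thm:main}
For every bisubmodular $f:\{\pm1,0\}^n\to\mathbb{R}$ with $f(\mathbf{0})=0$,
\[
\mathcal{Q}_f=\{(x,z)\in[-1,1]^n\times\mathbb{R}\mid \pi^\top x\leq z\text{ for every extreme point $\pi$ of }\mathcal{P}_f\}.
\]
\end{theorem}

\begin{proof}
The listed inequalities hold on the epigraph of $f$, and hence on $\mathcal{Q}_f$. By (P1), it remains to show that they imply every facet-defining inequality $\pi^\top x\leq\alpha z+\pi_0$. We have $\alpha\geq0$, because $z$ can be increased freely in $\mathcal{Q}_f$. If $\alpha=0$, then the inequality holds on the projection $[-1,1]^n$, so the trivial inequalities imply it. Otherwise, scale it so that $\alpha=1$, and let $T$ be its tight set. The facet \eqref{eq:face} has dimension $n$, so $T$ is non-empty and lies in no affine hyperplane of $\mathbb{R}^n$.

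Let $m$ be the meet of all the members of $T$. By Lemma \ref{lem:closed}, $m\in T$. If $m_i\neq0$ for some $i$, then all of $T$ lies in the hyperplane $x_i=m_i$, which is impossible. Thus $\mathbf{0}=m\in T$, which gives $\pi_0=0$.

Validity at the points $(x,f(x))$ now says that $\pi\in\mathcal{P}_f$. Since $\pi^\top x=f(x)$ for all $x\in T$ and $T$ spans $\mathbb{R}^n$, the point $\pi$ is extreme by (P2). So the inequality is one of those listed.
\end{proof}

Conversely, every extremal poly-bimatroid inequality defines a facet, as is also shown in \cite{YK}. Its tight set contains $\mathbf{0}$ and spans $\mathbb{R}^n$ by (P2), so the face \eqref{eq:face} has dimension $n$.

The plan of normalizing a facet and showing that $\pi_0=0$ is that of \cite{AN,YK}, and so is the correspondence between homogeneous facets and extreme points. The closure of tight sets goes back to Edmonds \cite{Edm} and is a basic tool for bisubmodular polyhedra \cite{AF,BC}. More generally, studying a function through the minimizers of its linear perturbations is a standard method of discrete convex analysis \cite{Iwa,Mur}. It is also known that the convex envelope of a normalized submodular function is homogeneous because the simplices of the Kuhn triangulation contain the origin; see \cite[Section 3]{WHT}. Our contribution is the second paragraph of the proof, which places the origin on the facet without identifying a triangulation or any coefficient of $\pi$. We are not aware of an earlier proof of the theorem that does this.

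\section{Greedy Separation as a Consequence}
\label{sect:greedy}

The cutting plane algorithm of \cite{YK} computes its cuts by a known greedy rule. In this section, we reverse the usual order of deduction and obtain that rule from Theorem \ref{thm:main}.

Given a permutation $\delta$ of $N$ and $\sigma\in\{\pm1\}^n$, let $s^k=\sum_{j\leq k}\sigma_{\delta_j}e_{\delta_j}$ for $k=0,\dots,n$, where $e_i$ is the $i$th unit vector. The \textit{greedy vector} $\pi^{\delta,\sigma}$ is the unique solution of the equations $\pi^\top s^k=f(s^k)$ for $k\in N$. Explicitly,
\[
\pi^{\delta,\sigma}_{\delta_k}=\sigma_{\delta_k}\bigl(f(s^k)-f(s^{k-1})\bigr).
\]
The vectors $m^i$ in the next proof follow the signed poset construction used by Ando and Fujishige \cite{AF}.

\begin{proposition}[see \cite{AF,Bou,BC}]
\label{prop:greedy}
The extreme points of $\mathcal{P}_f$ are exactly the greedy vectors. If $\overline{x}\in\mathbb{R}^n$ satisfies $\sigma_{\delta_1}\overline{x}_{\delta_1}\geq\dots\geq\sigma_{\delta_n}\overline{x}_{\delta_n}\geq0$, then $\pi^{\delta,\sigma}$ maximizes $\pi^\top\overline{x}$ over $\mathcal{P}_f$.
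\end{proposition}

\begin{proof}
Let $C_{\delta,\sigma}=\{w\in\mathbb{R}^n\mid 1>\sigma_{\delta_1}w_{\delta_1}>\dots>\sigma_{\delta_n}w_{\delta_n}>0\}$. For $\pi\in\mathcal{P}_f$, let $T_\pi$ be the tight set of $\pi^\top x\leq z$. We claim that $\pi=\pi^{\delta,\sigma}$ whenever $\conv T_\pi$ contains a point $w\in C_{\delta,\sigma}$. Permuting and negating coordinates preserves meets and joins, so we may assume that $\delta$ is the identity and $\sigma=\mathbf{1}$.

Fix $i\in N$. Since $w_i>0$, some $x\in T_\pi$ has $x_i=1$. Let $m^i\in T_\pi$ be the meet of all such $x$, and suppose that $m^i_j=\varepsilon\neq0$. Then $x_i\leq\varepsilon x_j$ for all $x\in T_\pi$. This is clear if $x_i=-1$, and it follows from the definition of $m^i$ if $x_i=1$. If it failed with $x_i=0$, then $x_j=-\varepsilon$, and $x\sqcup m^i\in T_\pi$ would have $i$th entry $1$ and $j$th entry $0$, contradicting $m^i_j\neq0$. Taking convex combinations gives $0<w_i\leq\varepsilon w_j$, so $\varepsilon=1$ and $j\leq i$. Hence $m^i$ is a binary vector with $m^i_i=1$ and support in $\{1,\dots,i\}$, and so $s^i=s^{i-1}\sqcup m^i$. Starting from $s^0=\mathbf{0}\in T_\pi$, Lemma \ref{lem:closed} gives $s^i\in T_\pi$ for every $i$. This proves the claim.

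Now fix any $\delta$ and $\sigma$, and choose $w\in C_{\delta,\sigma}$. By Theorem \ref{thm:main}, the lowest point of $\mathcal{Q}_f$ above $w$ lies on the face defined by $\pi^\top x\leq z$ for some extreme point $\pi$. Then $w\in\conv T_\pi$ by \eqref{eq:face}, so $\pi^{\delta,\sigma}=\pi$ is extreme. Conversely, if $\pi$ is extreme, then $\conv T_\pi$ is a full-dimensional subset of the cube. The union of the sets $C_{\delta,\sigma}$ is dense in the cube, so $\conv T_\pi$ meets one of them, and $\pi$ is a greedy vector.

Finally, the assumption on $\overline{x}$ means that $\overline{x}=\sum_{k\in N}\lambda_ks^k$ with $\lambda\geq\mathbf{0}$. Every $\pi\in\mathcal{P}_f$ therefore satisfies $\pi^\top\overline{x}\leq\sum_{k\in N}\lambda_kf(s^k)=(\pi^{\delta,\sigma})^\top\overline{x}$.
\end{proof}

\section{Concluding Remarks}
\label{sect:conclusion}

We have derived the complete linear description of $\mathcal{Q}_f$ from a single property of $f$, namely that its tight sets are closed under meets. The proof of Theorem \ref{thm:main} therefore applies in other settings, with the cube replaced by the appropriate box. On $\{0,1\}^n$, it gives the description of the submodular epigraph in \cite{AN} without Edmonds' greedy algorithm. It also covers the skew bisubmodular functions on $\{-\beta,0,1\}^n$, where $0<\beta\leq1$. Their defining inequality bounds $f(x)+f(y)$ from below by $f(x\sqcap y)$ plus a convex combination of two other values of $f$, and affine functions satisfy it with equality \cite[(1) and (7)]{HK}. The argument of Lemma \ref{lem:closed} again gives closure under meets.

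\end{document}
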